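# A two-term recurrence for finite pure adaptive search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zabinsky, Wood, Steel and Baritompa found the expected number of iterations of strong and weak pure adaptive search on a finite set. We give a short, self-contained proof of both formulas, for any sampling distribution that gives the optimum positive probability. The proof asks only whether the first draw takes the worst available value. This yields a two-term recurrence whose increments are the terms of the formulas. The same step recovers the known distribution of the number of iterations.

*Keywords:* Pure adaptive search; Discrete optimization; Random search; Recurrence relations

## 1. Introduction

Pure adaptive search (PAS) minimizes a function by sampling repeatedly from the points that improve on the current one. Ties are excluded in *strong* PAS and allowed in *weak* PAS. For finite domains, Zabinsky et al. [9, Theorem 1] gave the exact expected number of iterations of both versions. Their proof finds the probability that each value is visited and multiplies it by the mean length of a visit. Doerr and Kötzing [3] develop this scheme for general monotone processes, and Dürr and Høyer [4, Lemma 1] find the visit probabilities by induction in the uniform strong case.

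The formulas also follow from the theory of discrete records [6,7], once PAS has been identified with the record process of an independent sequence. A related martingale for record counts appears in [5, Proposition 2.1]. Extensions of PAS that may pause or backtrack are analyzed in [2,8] and [1], using counting processes in [8] and generating functions in [1].

In this paper we compute the mean running time directly, by comparing the problem with the one in which the worst value has been deleted. No visit probabilities, holding times or records are needed. Conditioning on a first step is a standard technique, and the two-way split used here is folklore in the uniform strong case, where it gives the harmonic numbers. Our contribution is to observe that this split alone proves the whole theorem, with arbitrary weights and with ties. The formulas themselves are not new.

## 2. Analysis of finite PAS

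### 2.1. Terminology

Let $f$ be a real function on a finite set $S$, with distinct values $y_1<\cdots<y_K$, and let $\mu$ be a probability measure on $S$. As in [9], write

$$\pi_j=\mu(f=y_j),\qquad p_j=\pi_1+\cdots+\pi_j .$$

We assume $\pi_1>0$, since otherwise the optimum is never sampled and the formulas are undefined. The other $\pi_j$ may vanish.

PAS draws its first point from $\mu$ and stops on drawing the value $y_1$. After any other value $y_i$, and regardless of the earlier history, it draws from $\mu$ conditioned on $\{f<y_i\}$ (strong PAS) or on $\{f\le y_i\}$ (weak PAS). Every draw counts as an iteration, including the first.

A *$j$-run* is a run of PAS whose first draw is conditioned on $\{f\le y_j\}$. Thus the original search is a $K$-run. By definition, what follows a draw of $y_j$, for $j\ge2$, is a $(j-1)$-run in strong PAS and a $j$-run in weak PAS.

### 2.2. General analysis

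**Theorem 1** (Zabinsky et al. [9]). *If $\pi_1>0$, the expected number of iterations needed to sample a global minimum is*

(i) $1+\sum_{j=2}^K \pi_j/p_j$ *for strong PAS, and*

(ii) $1+\sum_{j=2}^K \pi_j/p_{j-1}$ *for weak PAS.*

**Proof.** Let $t_j$ be the mean length of a $j$-run. Then $t_1=1$. Each $t_j$ is finite, because every draw ends the run with probability at least $\pi_1$, whatever the past.

For $j\ge2$, a $j$-run starts at $y_j$ with probability $\pi_j/p_j$. Otherwise its first draw is conditioned on $\{f\le y_{j-1}\}$, so the whole run, *that draw included*, is a $(j-1)$-run. Hence

$$
\begin{aligned}
p_jt_j&=\pi_j(1+t_{j-1})+p_{j-1}t_{j-1} &&\text{for strong PAS},\\
p_jt_j&=\pi_j(1+t_j)+p_{j-1}t_{j-1} &&\text{for weak PAS}.
\end{aligned}
$$

Since $p_j=\pi_j+p_{j-1}$, these say that $t_j-t_{j-1}$ equals $\pi_j/p_j$ and $\pi_j/p_{j-1}$, respectively. Sum over $j=2,\dots,K$. □

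The saving comes from leaving the first draw unresolved when it misses $y_j$. Ordinary first-step analysis would condition on its exact value, giving an equation in all of $t_1,\dots,t_j$ that must then be solved.

The shortest alternative known to us is the argument by records. It first proves that the records of an independent sequence have the law of PAS, which requires conditioning at random times. For each $j$ it then finds the law of the first sample not exceeding $y_j$ (strong case), or the mean of the geometric number of samples equal to $y_j$ before a smaller one appears (weak case). The proof above replaces both stages, in both cases, by conditioning on one event at the first draw.

## 3. Distribution of the number of iterations

The split in the proof applies to the length of a run as well as to its mean. It therefore gives the distribution, which is known from record theory [6,7] and from the study of hesitant adaptive search [8].

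**Corollary 2.** *If $\pi_1>0$, the number of iterations is distributed as $1+Z_2+\cdots+Z_K$, where the $Z_j$ are independent and*

(i) *$Z_j$ is Bernoulli with mean $\pi_j/p_j$ for strong PAS, and*

(ii) *$P(Z_j=n)=(p_{j-1}/p_j)(\pi_j/p_j)^n$, $n=0,1,\dots$, for weak PAS.*

**Proof.** Let $g_j(z)$, $0\le z\le1$, be the probability generating function of the length of a $j$-run, so that $g_1(z)=z$. The same two cases give

$$p_jg_j=\pi_jz\,g_{j-1}+p_{j-1}g_{j-1}\quad\text{(strong)},\qquad p_jg_j=\pi_jz\,g_j+p_{j-1}g_{j-1}\quad\text{(weak)}.$$

Thus $g_j$ is $g_{j-1}$ multiplied by $(p_{j-1}+\pi_jz)/p_j$ or by $p_{j-1}/(p_j-\pi_jz)$, respectively. In each case this factor is the generating function of $Z_j$. □

## 4. Summary

When the optimum has positive sampling probability, making $y_j$ available in addition to $y_1,\dots,y_{j-1}$ raises the mean running time by $\pi_j/p_j$ for strong PAS and by $\pi_j/p_{j-1}$ for weak PAS. Both increments can be read from the first draw, and adding them proves the main theorem of [9]. The complexity bounds derived there from the two formulas follow unchanged.
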